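# Sparse Sums-of-Squares Cuts with Feedback: Global Convergence and the Number of Hyperplanes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear cuts for a mixed-integer polynomial optimization problem can be computed by small semidefinite programs if each program sees only a few constraints. In general, such cuts do not reach the optimal value. We show that they approach it if earlier cuts are fed back into the programs and the cuts may involve all variables. One constraint at a time and the lowest order suffice, without branching or new variables. For a scaled problem of degree $d$ with $n$ bounded variables and sparsity cliques of size at most $\omega$, our algorithm adds at most $(dn/\varepsilon)^{O(\omega\log(2n/\omega))}$ cuts. It then proves infeasibility or returns an $\varepsilon$-feasible point whose value exceeds the dual bound by at most $\varepsilon$. This quasi-polynomial bound is optimal up to the constant in the exponent when $\omega\ge6$, $n\ge100\omega$ and $\varepsilon\le n^{-25}$. In that range, a chain of bilinear constraints needs $(1/\varepsilon)^{\Omega(\omega\log(n/\omega))}$ cuts in its original variables, however each cut is derived from the earlier cuts and the constraints of one clique. If the squares of the variables are added as new variables, $(dn/\varepsilon)^{O(\omega)}$ cuts suffice.

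**Keywords.** Mixed-integer nonlinear programming, polyhedral outer approximation, sums of squares, correlative sparsity, complexity of cutting planes

## 1 Introduction

Many solvers for mixed-integer nonlinear problems maintain a polyhedral relaxation of the feasible set and tighten it by linear inequalities, called cuts. For convex constraints, gradient cuts lead to the optimal value. For nonconvex constraints, global solvers usually rely on spatial branching and auxiliary variables.

Eggen, Kronqvist, Lundell and Volkwein [Egg+26] proposed computing cuts for mixed-integer polynomial optimization problems (MIPOPs) from the moment-/sums-of-squares (SOS) hierarchy [Las01]. Their convergence theorem uses all constraints in every semidefinite program (SDP) and assumes that the chosen order separates exactly. The variant that scales to large instances uses a low order and only one constraint, or the constraints of one clique of variables. It has no convergence guarantee. The authors close by suggesting that linear inequalities found during the solution process be reused in the SDPs.

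This leads to two questions. Can small SDPs of fixed order solve a nonconvex problem if they communicate only through linear cuts? And does sparsity then keep the number of cuts small? We answer both.

In the following theorem, *scaled* means that the variables lie in $[-1,1]$ and each polynomial has coefficient 1-norm at most one. *Width* refers to the size of the sparsity cliques. A relaxation has *accuracy* $\varepsilon$ if its bound is at least $f_\varepsilon-\varepsilon$, where $f_\varepsilon$ is the optimal value when constraint violations up to $\varepsilon$ are tolerated. Precise definitions are given in Section 2.

**Theorem 1.1.** *Let $0<\varepsilon\le1$, $d\ge2$ and $\omega\le n$.*

1) *For every scaled MIPOP with $n$ variables, degree at most $d$ and width at most $\omega$, accuracy $\varepsilon$ is reached with at most*
$$(9dn/\varepsilon)^{7\omega\log_2(4n/\omega)}$$
*cuts in the original variables. Each cut has an SOS certificate of order $\lceil d/2\rceil$ that uses one constraint, the variable bounds and the earlier cuts.*

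2) *Let $\omega\ge6$, $n\ge100\omega$ and $\varepsilon\le n^{-25}$. Suppose that each cut must be implied by the variable bounds, the earlier cuts, and constraints that together involve at most $\omega$ variables. Then there is a scaled quadratic problem with at most $n$ variables and width at most $\omega$ for which accuracy $\varepsilon$ requires at least*
$$(1/\varepsilon)^{\omega\log_2(n/\omega)/600}$$
*cuts in the original variables.*

3) *If variables $X_i$ with the constraints $X_i=x_i^2$ are added, the bound in 1) improves to $(dn/\varepsilon)^{O(\omega)}$.*

Thus, for quadratic problems of fixed width $\omega\ge6$ and $\varepsilon=n^{-25}$, the worst-case number of cuts in the original variables is $n^{\Theta(\log n)}$. No increase of the SOS order makes it polynomial, but $n$ additional variables do.

Several earlier methods reuse cuts. Multiplying the current inequalities by nonnegative polynomials goes back to lift-and-project methods [LS91; BCC93]. The work closest to part 1) is that of Kojima and Tunçel. They proved that successive convex relaxations converge for quadratic constraints [KT00a] and that finitely many normal directions suffice for a given accuracy [KT00b]. The number of rounds is bounded in [KT01]. Their directions form nets on the sphere, whose size is exponential in $n$. The convergent cutting plane schemes in [OM01; BCM20] separate all nearly optimal vertices. Valid inequalities are fed back into SOS relaxations in [GVA16], with convergence in special binary cases. More recently, [Ahm+26] keeps the SDP size fixed by using disjunctions, and [Gün+26] uses sparse cuts to recover an SDP bound.

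For bounded width, Bienstock and Muñoz [BM18] construct approximating linear programs of polynomial size in a space with many additional variables. In integer programming, certain branching proofs can be simulated by quasi-polynomially many cuts [DT20; Fle+21], which is an analogue of part 1). The lower bounds in [Pud97; Das05] concern specific derivation rules for binary problems and rest on monotone circuit complexity. We know of no earlier result that determines how the number of cuts in the original variables depends on the width.

Our upper bound replaces the net of directions by a much smaller family built along an elimination forest. Our lower bound uses only that the regions removed by the cuts are convex and disjoint. It shows that a convex set can distinguish nearby copies of a product of saddle surfaces only in a few factors, unless it meets them in a tiny set. The use of a saddle surface is inspired by Chazelle's lower bound for convex partitions in $\mathbb R^3$ [Cha84].

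Section 2 fixes the notation, and Section 3 introduces the separation problem with feedback. The three parts of Theorem 1.1 are proved in Sections 4, 5 and 6.

## 2 Preliminaries

### 2.1 Definitions and Notation

For a polynomial $g$, let $\|g\|_1$ be the sum of the absolute values of its coefficients. We consider
$$f_{\min}=\min\{f(x)\mid x\in[-1,1]^n,\ g_j(x)\ge0\text{ for }j=1,\dots,m\},\tag{POP}$$
where $f(x)=c^\top x$ and the $g_j$ are nonconstant polynomials of degree at most $d$, with $d\ge2$. We always assume that (POP) is *scaled*, meaning $\|f\|_1\le1$ and $\|g_j\|_1\le1$ for all $j$. A minimum over the empty set is $+\infty$.

A point $y\in[-1,1]^n$ is *$\varepsilon$-feasible* if $g_j(y)\ge-\varepsilon$ for all $j$. Let $f_\varepsilon$ be the minimum of $f$ over these points. By compactness, $f_\varepsilon\to f_{\min}$ as $\varepsilon\to0$.

**Definition 2.1.** A polytope $P$ containing the feasible set has *accuracy* $\varepsilon$ if $\min_Pf\ge f_\varepsilon-\varepsilon$.

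**Remark 2.2.** Every MIPOP with bounded variables and linear objective can be written as (POP). After scaling, a nonconstant integer variable $x_i$ ranges over a finite set $\Lambda_i\subseteq[-1,1]$ containing $\pm1$. This condition is expressed by
$$\tfrac14(x_i-a)(x_i-a')\ge0\quad\text{for all consecutive }a,a'\in\Lambda_i.$$
These constraints are univariate, so they do not affect sparsity. Their number is irrelevant, since $m$ does not enter our bounds.

An $\varepsilon$-feasible point has distance at most $2\sqrt\varepsilon$ from $\Lambda_i$ in each integer coordinate. Rounding changes $f$ and each $g_j$ by at most $2d\sqrt\varepsilon$. Hence the points returned below can be made exactly integer feasible by using the tolerance $(\varepsilon/3d)^2$ in place of $\varepsilon$.

### 2.2 Sparsity

Let $I^j$ be the set of indices of the variables in $g_j$, and let $I^J=\bigcup_{j\in J}I^j$. The correlative sparsity graph [Wak+06] joins two indices if they lie in a common set $I^j$. We say that (POP) has *width* at most $\omega$ if this graph has a chordal extension whose cliques have at most $\omega$ vertices. Equivalently, its treewidth is at most $\omega-1$.

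An *elimination forest* is a rooted forest on $\{1,\dots,n\}$ in which each $I^j$ lies on a path starting at a root. For such a forest, we use the following notation.

- The deepest element of $I^j$ is $v(j)$.
- The depth of $v$ is $|v|$, with $|v|=1$ for roots. The *height* is the largest depth.
- The parent of $v$ is $\hat v$, with $\hat v=0$ for roots.
- The subtree at $v$ has $n_v$ vertices, and $f_v$ is the sum of the terms $c_ix_i$ over this subtree.
- The set $B_v$ consists of the proper ancestors of $v$ that share a constraint with a vertex of this subtree.

Note that $B_v\subseteq B_{\hat v}\cup\{\hat v\}$ for nonroots and $I^j\subseteq B_{v(j)}\cup\{v(j)\}$. The following facts are standard (cf. [Bod+95]).

**Lemma 2.3.** *Let (POP) have width at most $\omega\le n$.*

1) *There is an elimination forest of height at most $\omega\log_2(4n/\omega)$.*
2) *There is an elimination forest with $|B_v|\le\omega-1$ for all $v$.*

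*Proof.* Every induced subgraph has a set of at most $\omega$ vertices whose removal leaves components of at most half its size. Arrange this set as a path, and attach below it the recursively constructed forests of the components. After $\lceil\log_2(n/\omega)\rceil$ rounds, all components have at most $\omega$ vertices. This gives 1).

For 2), take the elimination forest of a perfect elimination ordering of the chordal extension. There, $B_v\cup\{v\}$ is a clique. □

### 2.3 Quadratic Modules

Put $\varphi_i=1-x_i^2$. For a set $J$ of constraints, $Q_r(g_J,\varphi_{I^J})$ denotes the set of polynomials
$$\sigma_0+\sum_{j\in J}\sigma_jg_j+\sum_{i\in I^J}\sigma_i'\varphi_i,$$
where the multipliers are SOS polynomials in the variables $x_{I^J}$ and every summand has degree at most $2r$. Omitting the terms $\sigma_jg_j$ defines $Q_r(\varphi_{I^J})$.

**Lemma 2.4.** *If $x^\alpha$ is a monomial in $x_{I^J}$ of degree at most $2r$, then $1\pm x^\alpha\in Q_r(\varphi_{I^J})$.*

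*Proof.* Write $\alpha=\beta+\gamma$ with $|\beta|,|\gamma|\le r$. Then
$$2(1\pm x^\alpha)=(x^\beta\pm x^\gamma)^2+(1-x^{2\beta})+(1-x^{2\gamma}).$$
Each of the last two terms telescopes into a sum of squared monomials multiplied by polynomials $\varphi_i$. □

## 3 Separating Hyperplanes with Feedback

In the sparse algorithm of [Egg+26], a cut contains only the variables of the selected constraints. This restriction has to be dropped, whatever the order.

**Example 3.1.** Minimize $z_1+z_2$ over $(x,z_1,z_2)\in[-1,1]^3$ subject to $z_1\ge x^2$ and $z_2\ge-x^2$. The optimal value is $0$. The point $(0,0,-1)$ has value $-1$. On the clique $\{x,z_1\}$, it agrees with the feasible point $(0,0,0)$. On the clique $\{x,z_2\}$, it agrees with the midpoint of the feasible points $(\pm1,1,-1)$. Hence no valid linear inequality supported on one clique cuts it off.

We therefore restrict the constraints used to derive a cut, but not its support. Let $\mathcal L$ be a finite set of affine functions containing all $1\pm x_i$, and put
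$$P=\{x\mid\ell(x)\ge0\text{ for all }\ell\in\mathcal L\},\qquad \operatorname{val}(w)=\min_{x\in P}w(x).$$

**Definition 3.2.** An affine function $\ell$ is a *$J$-local cut* for $P$ if $\ell(x)\ge0$ for all $x\in P$ that satisfy $g_j(x)\ge0$ for all $j\in J$.

Our lower bound applies to arbitrary local cuts. For the upper bounds, we only use cuts in the convex cone
$$C_r(J)=Q_r(g_J,\varphi_{I^J})+\sum_{\ell\in\mathcal L}\ell\cdot Q_r(\varphi_{I^J}).$$
The sum over $\mathcal L$ is the feedback. Every affine function in $C_r(J)$ is a $J$-local cut, and we say that it has a certificate of *order* $r$. For a linear function $w$, cuts with normal $w$ are found by solving
$$\sup\{\beta\in\mathbb R\mid w-\beta\in C_r(J)\}.\tag{$\mathrm{SOS}_r^{\mathrm{FB}}$}$$
This is an SDP whose matrix blocks have size at most $\binom{|I^J|+r}{r}$, independently of $n$ and $\mathcal L$.

**Proposition 3.3.** *Let $P\ne\emptyset$, $y\in[-1,1]^n$ and $\deg g_j\le d'\le2r$. Let $t$ be an affine function with $|x_i-y_i|\le t(x)$ for all $x\in P$ and $i\in I^j$. Then*
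$$g_j(y)+d'\,t\in C_r(\{j\}).$$

*Proof.* Put $e_i=x_i-y_i$. By Farkas' lemma, $t\pm e_i$ is a nonnegative combination of $1$ and the elements of $\mathcal L$. By Lemma 2.4, the cone $C_r(\{j\})$ therefore contains $t$ and all polynomials
$$t\mp x^\beta e_i=\tfrac12(1\pm x^\beta)(t-e_i)+\tfrac12(1\mp x^\beta)(t+e_i),$$
where $i\in I^j$ and $x^\beta$ is a monomial in $x_{I^j}$ of degree less than $d'$.

Replacing the factors of each monomial of $g_j$ one at a time gives a representation
$$g_j-g_j(y)=\sum_{\beta,i}\theta_{\beta,i}\,x^\beta e_i,\qquad\sum_{\beta,i}|\theta_{\beta,i}|\le d'.$$
Hence $d't-g_j+g_j(y)\in C_r(\{j\})$. Adding $g_j$ gives the claim. □

## 4 A Convergent Sparse Algorithm

Proposition 3.3 raises $\operatorname{val}(w)$ whenever all near-minimizers of $w$ are close, in the variables $I^j$, to a point that violates $g_j$. We create this situation by perturbing the objective along the paths of an elimination forest. As in lexicographic optimization, deeper vertices receive much smaller weights. Different branches are perturbed separately, which keeps the number of possible normals small.

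Fix an elimination forest of height $D$ and $0<\varepsilon\le1$. Set
$$r=\lceil d/2\rceil,\qquad\delta=\frac1{\lceil8dn/\varepsilon\rceil},\qquad G=\delta\mathbb Z\cap[-1,1],\qquad w_0=f.$$
For each vertex $v$, treating parents first, put $\mu_v=\delta^{4|v|-2}$ and define
$$\begin{aligned}
u_v&=w_{\hat v}+\delta^{-1}\mu_vf_v,\\
y_v&\in\operatorname*{argmin}_{a\in G}\ \big(\operatorname{val}(u_v-\mu_vax_v)+\tfrac12\mu_va^2\big),\\
w_v&=u_v-\mu_vy_vx_v.
\end{aligned}\tag{1}$$
This requires $n|G|$ linear programs over $P$ and produces a candidate $y\in G^n$.

**Algorithm `Feedback HYP-SOS`**

**Require:** (POP), an elimination forest of height $D$, a tolerance $\varepsilon\in(0,1]$.

1. Set $\mathcal L\leftarrow\{1\pm x_i\mid i=1,\dots,n\}$.
2. If $P=\emptyset$, report infeasibility and stop.
3. Compute $y$ and the functions $w_v$ by (1).
4. If $y$ is $\varepsilon$-feasible, return $y$ and the dual bound $\operatorname{val}(f)$.
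5. Choose $j$ with $g_j(y)<-\varepsilon$ and put $w=w_{v(j)}$. Find a feasible value $\beta\ge\operatorname{val}(w)+\delta^{4D}$ of $(\mathrm{SOS}_r^{\mathrm{FB}})$ with $J=\{j\}$.
6. Add $w-\beta$ to $\mathcal L$ and go to Step 2.

The next three lemmas concern one iteration. Write $s_v=w_v-\operatorname{val}(w_v)$, and let $x^v$ minimize $w_v$ over $P$, for $v=0,\dots,n$.

**Lemma 4.1.** *For every $x\in P$ and every vertex $v$,*
$$|x_v-y_v|\le\frac\delta2+\frac{s_v(x)}{\mu_v\delta}.\tag{2}$$
*Moreover, $|x_i-y_i|\le\delta+\delta^{1-4D}s_v(x)$ whenever $i$ is $v$ or an ancestor of $v$.*

*Proof.* If $y_v\pm\delta\in G$, the choice of $y_v$ gives
$$w_v(x)\mp\mu_v\delta x_v+\tfrac12\mu_v(y_v\pm\delta)^2\ge\operatorname{val}(w_v)+\tfrac12\mu_vy_v^2.$$
This is the inequality $s_v(x)\ge\mu_v\delta\,(\pm(x_v-y_v)-\delta/2)$. If $y_v\pm\delta\notin G$, then $y_v=\pm1$, and the same inequality holds because its right side is negative. This proves (2).

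For an ancestor $i$ of $v$,
$$\|w_v-w_i\|_1\le\sum_{k>|i|}(\delta^{4k-3}+\delta^{4k-2})\le2\mu_i\delta^3.$$
Hence $s_i\le s_v+4\mu_i\delta^3$ on $P$. Insert this into (2) for the vertex $i$, and use $4\delta^2\le\delta/2$ and $\mu_i\delta\ge\delta^{4D-1}$. □

**Lemma 4.2.** *A value $\beta$ as required in Step 5 exists.*

*Proof.* Let $v=v(j)$. By Lemma 4.1, Proposition 3.3 applies with $d'=d$ and $t=\delta+\delta^{1-4D}s_v$. After scaling, it yields
$$s_v+\delta^{4D-1}\big(g_j(y)/d+\delta\big)\in C_r(\{j\}).$$
Since $g_j(y)/d+\delta\le-\delta$ and the cone contains the nonnegative constants, $s_v-\delta^{4D}\in C_r(\{j\})$. □

The candidate $y$ is assembled from different linear programs and need not lie in $P$. Nevertheless, its objective value is controlled.

**Lemma 4.3.** *The candidate satisfies $f(y)\le\operatorname{val}(f)+\varepsilon$.*

*Proof.* We have $w_v(x^v)\le w_v(x^{\hat v})$ and $w_{\hat v}(x^v)\ge w_{\hat v}(x^{\hat v})$. Subtracting and using (1) gives
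$$f_v(x^v)\le f_v(x^{\hat v})+2\delta.$$
The function $f_v$ is the sum of $c_vx_v$ and the functions belonging to the children of $v$. Hence summation over all vertices telescopes to
$$\sum_vc_vx^v_v\le f(x^0)+2n\delta.$$
By (2), $|x_v^v-y_v|\le\delta/2$. Thus $f(y)\le\operatorname{val}(f)+3n\delta\le\operatorname{val}(f)+\varepsilon$. □

**Theorem 4.4.** *For a scaled problem and an elimination forest of height $D$, Algorithm `Feedback HYP-SOS` stops after at most $(9dn/\varepsilon)^{7D}$ cuts. It either reports infeasibility correctly or returns an $\varepsilon$-feasible point $y$ with*
$$f(y)-\varepsilon\le\operatorname{val}(f)\le f_{\min}.$$
*In both cases, the final polytope has accuracy $\varepsilon$.*

*Proof.* All cuts are local, so $P$ always contains the feasible set. Together with Lemma 4.3, this proves the statements about the output.

The function $w_v$ is determined by $v$ and the values $y_i$ on the path from the root to $v$. Thus at most $n(3/\delta)^D$ different normals occur during the whole run. Each normal $w$ has $\|w\|_1\le2$, so $\operatorname{val}(w)\in[-2,2]$ while $P\ne\emptyset$. This value never decreases, and every cut with normal $w$ raises it by at least $\delta^{4D}$. Hence each normal is used at most $5\delta^{-4D}$ times. The number of cuts is at most
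$$5n\,3^D\delta^{-5D}\le\delta^{-7D}\le(9dn/\varepsilon)^{7D}.\qquad\square$$

Together with Lemma 2.3-1), this proves Theorem 1.1-1).

**Remark 4.5.**

1) Every problem has an elimination forest of height at most $n$. Hence the dual bounds converge to $f_{\min}$ as $\varepsilon\to0$ for every (POP). No constraint qualification or exactness of the hierarchy is needed.
2) The proof uses only the explicit value $\beta=\operatorname{val}(w)+\delta^{4D}$. Optimizing the SDP may give a stronger cut.
3) Other valid cuts, such as those of [Egg+26], may be added between iterations without affecting the iteration bound.

## 5 A Lower Bound for Bilinear Problems

Let $p,\kappa\in\mathbb N$ and $N=p\kappa$. We use a variable $z_0$ and $p$ blocks $(x_l,y_l,z_l)\in\mathbb R^\kappa\times\mathbb R^\kappa\times\mathbb R$, with all variables in $[-1,1]$. Put
$$q_0=z_0,\qquad q_l=z_l-\frac{x_l^\top y_l}{\kappa}\quad(1\le l\le p),\qquad q_{p+1}=0,$$
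and consider
$$\min\ z_0\quad\text{s.t.}\quad g_j:=\tfrac14(q_j-q_{j+1})\ge0\quad\text{for }j=0,\dots,p.\tag{CHAIN}$$
This problem is scaled and has width at most $4\kappa+2$. Since $z_0=4\sum_jg_j$, its optimal value is $0$. A single cut proves this if all constraints may be used together.

Fix $0<\Delta\le1/2$, and let $U=[-\frac12,\frac12]^N$. In this section, $|Z|$ denotes the Lebesgue measure of a subset $Z$ of $U$ or $U\times U$. For $b\in\{0,1\}^p$ and $x,y\in U$, define the point
$$\Gamma_b(x,y)=(x,y,z),\qquad z_0=-\Delta,\qquad z_l=\frac{x_l^\top y_l}\kappa-\Delta b_l.$$
These points lie in the box, and all of them must be cut off to obtain a bound above $-\Delta$. The map $\Gamma_b$ is affine in $x$ for fixed $y$, and affine in $y$ for fixed $x$. We compare the probability measures
$$\mu_b(K)=|\Gamma_b^{-1}(K)|,\qquad\bar\mu=2^{-p}\sum_b\mu_b.$$
Two auxiliary results are needed.

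**Lemma 5.1.** *Let $L\subseteq\mathbb R^N$ be a subspace of codimension $h$. There is a set $R$ of $h$ indices with the following property. For every $i\notin R$, some $v\in L$ is supported on $R\cup\{i\}$ and satisfies $v_i=\|v\|_\infty=1$.*

*Proof.* Write $L=\ker B$ with $B\in\mathbb R^{h\times N}$. Choose a set $R$ of $h$ columns that maximizes $|\det B_R|$. Put $v_i=1$ and $v_R=-B_R^{-1}B_i$. By Cramer's rule, $\|v_R\|_\infty\le1$. □

**Lemma 5.2.** *Let $Z\subseteq U$ be convex, $k\in\mathbb N$ and $\rho>0$. There are a subspace $L$ of codimension less than $k$ and a convex set $Z'\subseteq Z$ such that*
$$|Z\setminus Z'|\le\frac{|Z|}{2N}+(4N^4\rho)^k$$
*and $Z'+v\subseteq Z$ for all $v\in L$ with $\|v\|_\infty\le\rho$.*

*Proof.* If $|Z|\le(4N^4\rho)^k$, take $Z'=\emptyset$ and $L=\mathbb R^N$. Otherwise, John's theorem [Joh48] provides a point $a$ and an ellipsoid $E$ centered at the origin with $a+E\subseteq\overline Z\subseteq a+NE$. Put $\sigma=2N^{5/2}\rho$.

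Suppose that $k$ semi-axes of $E$ have length at most $\sigma$. Let $B$ have their unit directions as rows. Then $BZ$ lies in a cube of side $2N\sigma$. By the Cauchy–Binet formula, some $k\times k$ minor of $B$ has absolute value at least $N^{-k/2}$. Integrating first over the corresponding coordinates gives
$$|Z|\le(2N\sigma)^kN^{k/2}=(4N^4\rho)^k,$$
a contradiction. Hence the span $L$ of the semi-axes longer than $\sigma$ has codimension less than $k$.

Let $\tau=1/(2N^2)$ and $Z'=(1-\tau)Z+\tau a$. Then $|Z\setminus Z'|\le N\tau|Z|$. If $v\in L$ and $\|v\|_\infty\le\rho$, then $\|v/\tau\|_2\le\sigma$. So $a+v/\tau$ lies in the interior of $a+E$, and therefore in $Z$. Convexity gives $Z'+v\subseteq Z$. □

The measures $\mu_b$ have disjoint supports, so the ratio $\mu_b(K)/\bar\mu(K)$ can be as large as $2^p$. The main step is that it is much smaller for convex sets, unless $\mu_b(K)$ is tiny.

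**Proposition 5.3.** *Put $\theta=8N^5\sqrt\Delta$. For every convex semialgebraic set $K$, every $b\in\{0,1\}^p$ and every $k\in\mathbb N$,*
$$\mu_b(K)\le2^{1+2k/\kappa}\,\bar\mu(K)+2N\theta^k.$$

*Proof.* Let $A=\Gamma_b^{-1}(K)$. We may assume that $|A|>2N\theta^k$. The sections
$$A_x=\{y\mid(x,y)\in A\},\qquad A^y=\{x\mid(x,y)\in A\}$$
are convex. Put $\rho=2N\sqrt\Delta$, so that $\theta=4N^4\rho$.

For $y\in U$, define
$$D_y=\{\zeta\in\mathbb R^p\mid\Gamma_b(x,y)+\zeta\in K\text{ for some }x\in U\},$$
where $\zeta$ is added to the coordinates $z_1,\dots,z_p$. This set is convex. Call block $l$ *free at $y$* if $D_y$ contains both vectors $\pm\frac{\rho^2}{2\kappa}e_l$, where $e_l$ is the $l$th unit vector. Let $\nu(y)$ be the number of blocks that are not free at $y$. All sets below are measurable, being built from convex or semialgebraic sets.

*Step 1: Few blocks fail to be free on average.* We claim that
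$$\int_A\nu(y)\,dx\,dy\le\frac{2k}\kappa|A|.\tag{3}$$

Let $F$ be the set of $(x,y)\in A$ for which some subspace $L'$ of codimension less than $k$ satisfies
$$x+v\in A^y\quad\text{for all }v\in L'\text{ with }\|v\|_\infty\le\rho.$$
Applying Lemma 5.2 to every $A^y$ gives
$$|A\setminus F|\le\frac{|A|}{2N}+\theta^k.\tag{4}$$

Now fix $x$. Apply Lemma 5.2 to $A_x$, obtaining $L$ and $Z'$, and apply Lemma 5.1 to $L$. We get a set $R$ of fewer than $k$ indices. For each $i\notin R$, we also get a vector $\eta^i$ supported on $R\cup\{i\}$ with
$$\eta^i_i=\rho,\qquad Z'\pm\eta^i\subseteq A_x.$$
Call an index $i\in\{1,\dots,N\}$ *movable at* $y'\in A_x$ if there is $\xi\in\mathbb R^N$ with
$$\xi_i=\rho,\qquad\xi_R=0,\qquad x\pm\xi\in A^{y'}.$$
Let $W_i\subseteq A_x$ be the set of points at which $i$ is not movable.

If $(x,y')\in F$, then $L'\cap\{v\mid v_R=0\}$ has codimension at most $2k-2$. By Lemma 5.1, all but at most $2k-2$ indices are then movable at $y'$. Therefore
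$$\sum_{i=1}^N|W_i|\le(2k-2)|A_x|+N|(A\setminus F)_x|.\tag{5}$$

Suppose that $y\in Z'$, that $i\notin R$ belongs to block $l$, and that $i$ is movable at $y+\eta^i$, with vector $\xi$. The supports of $\xi$ and $\eta^i$ meet only in $i$. Expanding the bilinear terms gives
$$\tfrac12\Gamma_b(x\pm\xi,\,y+\eta^i)+\tfrac12\Gamma_b(x,\,y-\eta^i)=\Gamma_b\big(x\pm\tfrac12\xi,\,y\big)\pm\frac{\rho^2}{2\kappa}e_l.$$
The left side is a midpoint of two points of $K$. Hence block $l$ is free at $y$.

For $i\notin R$, the set of $y\in A_x$ at which the block of $i$ is not free is thus contained in $(A_x\setminus Z')\cup(W_i-\eta^i)$. Since $\eta^i$ does not depend on $y$, its measure is at most $|A_x\setminus Z'|+|W_i|$. For $i\in R$, the same bound holds because $W_i=A_x$.

Each block contains $\kappa$ indices. Summing over $i$ and using (5), we obtain
$$\kappa\int_{A_x}\nu(y)\,dy\le\frac{|A_x|}2+N\theta^k+(2k-2)|A_x|+N|(A\setminus F)_x|.$$
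Integrate over $x$ and use (4). The resulting right side is at most $(2k-1)|A|+2N\theta^k\le2k|A|$. This proves (3).

*Step 2: The bits of the free blocks can be changed.* Fix $y$ with $A^y\ne\emptyset$, so that $0\in D_y$. Let $b'$ agree with $b$ in all blocks that are not free at $y$. Then $\Gamma_{b'}=\Gamma_b+\zeta$ with $\zeta=\Delta(b-b')$. For $\tau=1/(2N)$, we have
$$\|\zeta/\tau\|_1\le2Np\Delta=\frac{\rho^2}{2\kappa}.$$
Since $\zeta$ is supported on free blocks and $D_y$ is convex, $\zeta/\tau\in D_y$. Choose $x^*\in U$ with $\Gamma_b(x^*,y)+\zeta/\tau\in K$. For every $x\in A^y$,
$$\Gamma_{b'}\big((1-\tau)x+\tau x^*,\,y\big)=(1-\tau)\Gamma_b(x,y)+\tau\big(\Gamma_b(x^*,y)+\zeta/\tau\big)\in K.$$
Hence the section of $\Gamma_{b'}^{-1}(K)$ at $y$ has measure at least $(1-\tau)^N|A^y|\ge|A^y|/2$.

The admissible vectors $b'$ form a fraction $2^{-\nu(y)}$ of $\{0,1\}^p$. Jensen's inequality and (3) now give
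$$\bar\mu(K)\ge\frac12\int_A2^{-\nu(y)}\,dx\,dy\ge2^{-1-2k/\kappa}|A|.\qquad\square$$

**Theorem 5.4.** *Let $\lambda\in\mathbb N$, $p\ge16\lambda$ and $0<\Delta\le(8N^6)^{-4}$. Let $P_0$ be the box of (CHAIN), and let $P_{t+1}=P_t\cap\{\ell_t\ge0\}$, where $\ell_t$ is a $J_t$-local cut for $P_t$ and $J_t$ contains at most $\lambda$ constraints. If $\min_{P_T}z_0>-\Delta$, then*
$$T\ge(1/\Delta)^{\kappa\log_2(p/\lambda)/32}.$$

*Proof.* The sets $K_t=P_t\cap\{\ell_t<0\}$, $0\le t<T$, are convex and pairwise disjoint. They cover all points $\Gamma_b(x,y)$. Thus $\sum_t\mu_b(K_t)=1$ for every $b$, and $\sum_t\bar\mu(K_t)=1$.

For $j=0,\dots,p$, let $b^j$ consist of $j$ ones followed by zeros. The points $\Gamma_{b^j}(x,y)$ satisfy every constraint except $g_j\ge0$. By Definition 3.2, $\mu_{b^j}(K_t)=0$ unless $j\in J_t$. Proposition 5.3 therefore yields
$$p+1=\sum_{t<T}\sum_{j\in J_t}\mu_{b^j}(K_t)\le\lambda\big(2^{1+2k/\kappa}+2NT\theta^k\big)$$
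for every $k\in\mathbb N$. Choose
$$k=\Big\lfloor\frac\kappa2\log_2\frac p{4\lambda}\Big\rfloor.$$
Since $p\ge16\lambda$, we have $k\ge1$ and $k\ge\frac\kappa8\log_2(p/\lambda)$. Moreover, $\lambda2^{1+2k/\kappa}\le p/2$. Consequently,
$$T\ge\frac p{4\lambda N}\,\theta^{-k}\ge(N\theta)^{-k}\ge\Delta^{-k/4},$$
where the last step uses $N\theta=8N^6\sqrt\Delta\le\Delta^{1/4}$. □

*Proof of Theorem 1.1-2).* Take $\kappa=\lfloor(\omega-2)/4\rfloor\ge\omega/9$ and $p=\lfloor n/\omega\rfloor\ge100$. Then (CHAIN) has at most $n$ variables and width at most $\omega$, and $N\le n/4$.

The constraint $g_j$ contains all $2\kappa+1$ variables of block $j$ for $j\ge1$, and $g_0$ contains $z_0$. Since $\omega\le3(2\kappa+1)$, a set of constraints involving at most $\omega$ variables has at most $\lambda=3$ elements.

From $z_0=4\sum_jg_j$, we obtain $f_\varepsilon-\varepsilon\ge-(4p+5)\varepsilon>-n\varepsilon$. Thus Theorem 5.4 applies to every relaxation of accuracy $\varepsilon$, with
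$$\Delta=n\varepsilon\le n^{-24}\le(8N^6)^{-4}.$$
Finally, $\Delta\le\varepsilon^{24/25}$ and $p/3\ge\sqrt{n/\omega}$. The exponent of $1/\varepsilon$ is therefore at least
$$\frac{24}{25}\cdot\frac\omega9\cdot\frac{\log_2(n/\omega)}{64}=\frac{\omega\log_2(n/\omega)}{600}.\qquad\square$$

**Remark 5.5.** Theorem 5.4 does not restrict the SOS order, the coefficients or support of the cuts, or the choice of points to separate. It applies even to an oracle that optimizes exactly over $P_t$ intersected with the selected constraints. The sets $J_t$ need not be cliques, and the exponent remains of order $\kappa\log p$ when $\lambda=\lfloor\sqrt p\rfloor$.

## 6 A Reformulation Using Squares

In Section 4, the normal $w_v$ depends on all ancestors of $v$. With variables $X_i=x_i^2$, the squared distance $(x_i-a)^2$ becomes the affine function
$$\pi_{i,a}=X_i-2ax_i+a^2.$$
Selected coordinates can then be held in place by a penalty, and the other ancestors can be forgotten. This idea is related to the generalized conjugacy cuts of dual dynamic programming [ZS22].

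We extend (POP) by variables $X\in[-1,1]^n$ and the constraints $\pm\frac12(X_i-x_i^2)\ge0$. The polytope $P$ now lies in $[-1,1]^{2n}$.

**Theorem 6.1.** *Let (POP) be scaled and have width at most $\omega$, and let $0<\varepsilon\le1$. For the extended problem, one can generate $(dn/\varepsilon)^{O(\omega)}$ cuts of order $\lceil d/2\rceil$, each from one constraint, with the following outcome. Either $P=\emptyset$, or an $\varepsilon$-feasible point $y$ of (POP) with $f(y)\le\operatorname{val}(f)+\varepsilon$ has been found.*

*Proof.* Use the forest from Lemma 2.3-2), and set
$$r=\lceil d/2\rceil,\qquad M=\lceil30d^2n^2/\varepsilon^2\rceil,\qquad\delta=M^{-2},\qquad G=\delta\mathbb Z\cap[-1,1].$$
First add all cuts $\pi_{i,a}\ge0$ with $a\in G$. Their certificates are $\pi_{i,a}=(X_i-x_i^2)+(x_i-a)^2$. They imply $X_i-x_i^2\ge-\delta^2/4$, and hence
$$(x_i-a)^2\le\pi_{i,a}+\delta\quad\text{on }P.\tag{6}$$

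In each iteration with $P\ne\emptyset$, treat parents first and put
$$\Pi_v=\sum_{i\in B_v}\pi_{i,y_i},\qquad u_v=f_v+Mn_v\Pi_v.$$
Let $(y_v,Y_v)$ minimize
$$\operatorname{val}(u_v-\delta ax_v-\delta a'X_v)+\tfrac\delta2(a^2+a'^2)$$
over $(a,a')\in G^2$. Define $w_v=u_v-\delta y_vx_v-\delta Y_vX_v$ and $s_v=w_v-\operatorname{val}(w_v)$. Let $\xi^v=(x^v,X^v)$ minimize $w_v$ over $P$, let $\xi^0$ minimize $f$, and put $\Pi_0=0$. The proof of (2) gives
$$\max\{|x_v-y_v|,\ |X_v-Y_v|\}\le\frac\delta2+\frac{s_v}{\delta^2}\quad\text{on }P.\tag{7}$$
We show that either $y$ has the required properties, or some $s_v-\delta^3$ has a certificate of order $r$. In the latter case, this cut is added and the next iteration begins.

If $Y_v>y_v^2+6\delta$ for some $v$, apply Proposition 3.3 to the constraint $\frac12(x_v^2-X_v)\ge0$, with $d'=2$ and the right side of (7) as $t$. This certifies $s_v-\delta^3$.

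Otherwise, (7) implies $\pi_{v,y_v}(\xi^v)\le8\delta$ for every $v$. Since $B_v\subseteq B_{\hat v}\cup\{\hat v\}$ for nonroots and all $\pi_{i,a}$ are nonnegative on $P$, we have $\Pi_v(\xi^{\hat v})\le\Pi_{\hat v}(\xi^{\hat v})+8\delta$. Moreover, $u_v(\xi^v)\le u_v(\xi^{\hat v})+4\delta$. Therefore
$$f_v(\xi^v)+Mn_v\Pi_v(\xi^v)\le f_v(\xi^{\hat v})+Mn_v\Pi_{\hat v}(\xi^{\hat v})+\frac{9n_v}M.\tag{8}$$

Sum (8) over all vertices. The subtree sizes of the children of $v$ add up to less than $n_v$, so the penalty terms on the left dominate those on the right. As in Lemma 4.3, we obtain
$$f(y)\le\operatorname{val}(f)+9n^2/M+\delta\le\operatorname{val}(f)+\varepsilon.$$
If $y$ is $\varepsilon$-feasible, we stop.

Suppose that $g_j(y)<-\varepsilon$. Dividing (8) by $Mn_v$ and using $|f_v|\le1$ shows that $\Pi_v(\xi^v)\le\Pi_{\hat v}(\xi^{\hat v})+3/M$ for every $v$. Hence $\Pi_v(\xi^v)\le3n/M$. On $P$, we also have
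$$Mn_v\big(\Pi_v-\Pi_v(\xi^v)\big)\le s_v+2+4\delta,$$
so $\Pi_v\le6n/M+s_v$. Put $v=v(j)$ and $\gamma=\varepsilon/(2d)$. For $i\in B_v$, inequality (6) gives
$$(x_i-y_i)^2\le7n/M+s_v\le\gamma^2+s_v\le\Big(\gamma+\frac{s_v}{2\gamma}\Big)^2.$$
Together with (7), this yields $|x_i-y_i|\le\gamma+s_v/\delta^2$ on $P$ for all $i\in I^j$. Proposition 3.3 certifies $s_v-\gamma\delta^2$, and hence also $s_v-\delta^3$.

It remains to count the cuts. The function $w_v$ is determined by $v$, the values $y_i$ with $i\in B_v$, and $(y_v,Y_v)$. There are thus at most $n|G|^{\omega+1}$ such functions. Each has absolute value at most $2+4Mn^2$ on the box, and each cut raises the corresponding $\operatorname{val}(w_v)$ by at least $\delta^3$. The total number of cuts is $M^{O(\omega)}$. □

This proves Theorem 1.1-3). The gain comes from the additional variables, since Theorem 5.4 excludes such a bound in the original space.

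## 7 Conclusion and Outlook

With feedback, SOS cuts of the lowest order that use one constraint at a time give a globally convergent method for MIPOPs with bounded variables. In the range of Theorem 1.1-2), the worst-case number of cuts for quadratic problems of width at most $\omega$ is $(1/\varepsilon)^{\Theta(\omega\log(n/\omega))}$. Stronger separation within the cliques can improve only the constant in this exponent, whereas adding the squares of the variables removes the logarithm.

The results concern the number of cuts. The algorithm of Section 4 uses widely separated weights and has not been tested numerically. It also separates minimizers of perturbed objectives, and we make no convergence claim for the loop that only separates the minimizer of $f$.

Two questions remain. The first is whether a superpolynomial lower bound for fixed width already holds at a fixed tolerance. The second is whether, for each individual sparsity graph, the least height of an elimination forest gives the correct exponent up to a constant factor.

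## References

[Ahm+26] A. A. Ahmadi, S. Dash, Y. Hua, and B. Stellato. *Disjunctive Sum of Squares*. 2026. arXiv:2605.28674.

[BCC93] E. Balas, S. Ceria, and G. Cornuéjols. "A lift-and-project cutting plane algorithm for mixed 0–1 programs". In: *Math. Program.* 58 (1993), pp. 295–324.

[BCM20] D. Bienstock, C. Chen, and G. Muñoz. "Outer-product-free sets for polynomial optimization and oracle-based cuts". In: *Math. Program.* 183 (2020), pp. 105–148.

[BM18] D. Bienstock and G. Muñoz. "LP formulations for polynomial optimization problems". In: *SIAM J. Optim.* 28 (2018), pp. 1121–1150.

[Bod+95] H. L. Bodlaender, J. R. Gilbert, H. Hafsteinsson, and T. Kloks. "Approximating treewidth, pathwidth, frontsize, and shortest elimination tree". In: *J. Algorithms* 18 (1995), pp. 238–255.

[Cha84] B. Chazelle. "Convex partitions of polyhedra: a lower bound and worst-case optimal algorithm". In: *SIAM J. Comput.* 13 (1984), pp. 488–507.

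[DT20] D. Dadush and S. Tiwari. "On the complexity of branching proofs". In: *35th Computational Complexity Conference*. 2020.

[Das05] S. Dash. "Exponential lower bounds on the lengths of some classes of branch-and-cut proofs". In: *Math. Oper. Res.* 30 (2005), pp. 678–700.

[Egg+26] C. Eggen, J. Kronqvist, A. Lundell, and S. Volkwein. *Separating Hyperplanes for Mixed-Integer Polynomial Optimization Problems*. Preprint, 2026.

[Fle+21] N. Fleming, M. Göös, R. Impagliazzo, T. Pitassi, R. Robere, L.-Y. Tan, and A. Wigderson. "On the power and limitations of branch and cut". In: *36th Computational Complexity Conference*. 2021.

[GVA16] B. Ghaddar, J. C. Vera, and M. F. Anjos. "A dynamic inequality generation scheme for polynomial programming". In: *Math. Program.* 156 (2016), pp. 21–57.

[Gün+26] O. Günlük, P. Jünger, J. Linderoth, A. Lodi, and J. Luedtke. *Sparse Cuts for the Positive Semidefinite Cone*. 2026. arXiv:2603.09864.

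[Joh48] F. John. "Extremum problems with inequalities as subsidiary conditions". In: *Studies and Essays Presented to R. Courant on his 60th Birthday*. Interscience, 1948, pp. 187–204.

[KT01] M. Kojima and A. Takeda. "Complexity analysis of successive convex relaxation methods for nonconvex sets". In: *Math. Oper. Res.* 26 (2001), pp. 519–542.

[KT00a] M. Kojima and L. Tunçel. "Cones of matrices and successive convex relaxations of nonconvex sets". In: *SIAM J. Optim.* 10 (2000), pp. 750–778.

[KT00b] M. Kojima and L. Tunçel. "Discretization and localization in successive convex relaxation methods for nonconvex quadratic optimization". In: *Math. Program.* 89 (2000), pp. 79–111.

[Las01] J. B. Lasserre. "Global optimization with polynomials and the problem of moments". In: *SIAM J. Optim.* 11 (2001), pp. 796–817.

[LS91] L. Lovász and A. Schrijver. "Cones of matrices and set-functions and 0–1 optimization". In: *SIAM J. Optim.* 1 (1991), pp. 166–190.

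[OM01] J. H. Owen and S. Mehrotra. "A disjunctive cutting plane procedure for general mixed-integer linear programs". In: *Math. Program.* 89 (2001), pp. 437–448.

[Pud97] P. Pudlák. "Lower bounds for resolution and cutting plane proofs and monotone computations". In: *J. Symbolic Logic* 62 (1997), pp. 981–998.

[Wak+06] H. Waki, S. Kim, M. Kojima, and M. Muramatsu. "Sums of squares and semidefinite program relaxations for polynomial optimization problems with structured sparsity". In: *SIAM J. Optim.* 17 (2006), pp. 218–242.

[ZS22] S. Zhang and X. A. Sun. "Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization". In: *Math. Program.* 196 (2022), pp. 935–985.
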